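# LazyHMC Converges: Ergodicity and Spectral Gaps for Lazy, Infinite Dimensional Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy Hamiltonian Monte Carlo (HMC), due to Crăciun, Ong, Schrijvers and Staton, runs a gradient-based sampler on the infinite seed space of a probabilistic program. Their main theorem says that the posterior is stationary. We prove that their two rotation-based variants and their No-U-Turn Sampler converge. With a randomized step size and any fixed trajectory length or cap, this holds for every almost surely terminating program over the standard primitives whose likelihood is positive and integrable. No continuity, convexity or growth condition is needed. From almost every seed the output converges in total variation, although the law of the whole seed stays singular to the posterior. When the likelihood and its log-gradient are bounded, there is a spectral gap if and only if the probability of moving is bounded away from zero. In particular, the samplers converge geometrically on a Gaussian mixture with unboundedly many components. We also show that hard constraints can defeat lazy HMC, and give tuning rules that repair this.

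## 1 Introduction

A probabilistic program describes a Bayesian model, and an inference engine turns it into posterior samples. In a lazy language [5], a program may draw an infinite object and inspect a finite, random part of it. Its seed space is then infinite dimensional. Crăciun et al. [1] showed how to run HMC on this space. They proved that the posterior is stationary [1, Thm. 2], and studied convergence only by experiment.

**The problem: from stationarity to convergence.** A sampler that never moves is also stationary. Three existing lines of work supply convergence proofs for related samplers.

- *Finite dimensions.* HMC is irreducible when it sometimes takes a single leapfrog step [16]. Longer trajectories [7] and the No-U-Turn Sampler (NUTS) [6, 10] have been treated for Lipschitz gradients, under further conditions. Programs, however, have discontinuous gradients.
- *Dynamic dimensions.* Nonparametric HMC converges under hypotheses that include a Lipschitz condition on the log-gradient [18]. That proof also rests on irreducibility, whereas the lazy chain stays singular to its target (Prop. 8).
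- *Function spaces.* Rates for Hilbert space HMC [3] are known for the exact flow with a Lipschitz force [4, 8]. Spectral gaps are known for the gradient-free Crank–Nicolson sampler [11, 15].

None of these results covers a Metropolized, multi-step integrator with a discontinuous force in infinitely many dimensions.

**Our solution: local analysis in the product topology.** Near a non-degenerate trajectory, the proposal is comparable to a product. On finitely many sites it forgets the starting point, and on all the others it is a Gaussian autoregression. We show that such a trajectory starts from *every* seed, including seeds at which the program branches or diverges. Connectedness then gives ergodicity, and compactness gives a spectral gap.

**The results in a nutshell.** Throughout, "lazy HMC" means lazyHMC1 or lazyHMC2 of [1].

1. **Non-degenerate trajectories** (§3). Programs with unrestricted recursion have likelihoods whose pieces can be continued analytically (Thm. 1). We use this to continue the leapfrog Jacobian to step size zero, where it is explicit.
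2. **Convergence** (§4.2). Lazy HMC, tuned as in the experiments of [1], converges for all these programs when the likelihood is positive. LazyNUTS converges for every likelihood admitted in [1], with any cap (Thm. 2). For a binding cap, even stationarity was left open there.
3. **An exact criterion for a spectral gap** (§4.3). For bounded likelihoods and log-gradients, the only obstruction is a probability of moving that approaches zero (Thm. 3). This gives geometric convergence on the clustering model of [1] (§5).
4. **Counterexamples** (§6). Positivity cannot be dropped for lazy HMC. Among schedules of bounded length and integration time at most $\pi/2$, we determine exactly which ones cope with all hard constraints.

## 2 Overview of Lazy HMC

### 2.1 Recap of Seeds and Likelihoods

Let $\mathcal A$ be a countably infinite set of sites. The seed space $\mathbb X=\mathbb R^{\mathcal A}$ carries the product topology and the prior $\gamma=\mathcal N(0,1)^{\otimes\mathcal A}$. It is connected and second countable, and $\gamma$ has full support. A *box* is a set $\{x: x_T\in O\}$, where $T\subset\mathcal A$ is finite and $O$ is a product of bounded open intervals. We call $T$ its support.

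**Definition 1** (after [1]). An *analytic cylinder* is a set
$$\{x: x_T\in V,\ g_1(x_T)\le0,\dots,g_n(x_T)\le0\},$$
with $T$ finite, $V\subseteq\mathbb R^T$ open, and each $g_j$ analytic on $V$. A function $l:\mathbb X\to[0,\infty)$ is *PACAP* if there are countably many disjoint analytic cylinders $U_i$, its *pieces*, on which $l(x)=l_i(x_{T_i})$ with $l_i$ analytic on $V_i$.

To allow almost sure termination, we only ask that the pieces cover $\gamma$-almost all of $\mathbb X$, and we take $l=0$ elsewhere.

We always assume that $l$ is PACAP and that $Z=\int l\,d\gamma\in(0,\infty)$. The posterior is $\nu=l\gamma/Z$. Put $G=-\nabla\log l_i$ on $U_i\cap\{l>0\}$, and $G=0$ elsewhere. Each vector $G(q)$ has finite support.

A measurable function $g$ on $\mathbb X$ is an *output* if $\nu$-almost all of $\mathbb X$ is covered by countably many Borel sets $C_i$ with the following property: membership of $C_i$, and the value of $g$ on $C_i$, depend on finitely many sites. Any result computed in almost surely finite time is an output.

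### 2.2 Recap of the Samplers

For a step size $\theta\in(0,\pi/2)$, the leapfrog step is $\psi=\phi\circ\tau\circ\phi$, where
$$\phi(q,p)=(q,\,p-bG(q)),\qquad \tau(q,p)=(q\cos\theta+p\sin\theta,\ p\cos\theta-q\sin\theta).$$
LazyHMC2 has $b=\theta/2$. LazyHMC1 has $b=\tan(\theta/2)$, since its drift and prior kicks compose to $\tau$ [1, §4.5]. LazyNUTS uses the step of lazyHMC1. In all cases $b<1$.

For $z=(q,p)$ and $k\in\mathbb Z$, write $z_k=(q_k,p_k)=\psi^k z$. Put
$$\Delta_k=\tfrac12\sum_{a}\big(q_{k,a}^2+p_{k,a}^2-q_a^2-p_a^2\big),\qquad r_k=\frac{l(q_k)}{l(q)}e^{-\Delta_k}\quad(l(q)>0).$$
Only finitely many terms of the sum are non-zero.

The chain lives on $\{l>0\}$. One iteration draws $(\theta,L)$ from a fixed *schedule* $\rho$, draws $p\sim\gamma$, selects an index $k$, and returns $q_k$.

**Lazy HMC.** Index $L\ge1$ is selected with probability $\min(1,r_L)$, and index $0$ otherwise. Thus proposals of likelihood zero are rejected, as in the implementation of [1]. Negating $p$ exchanges the indices $k$ and $-k$. So we may, and do, propose $L$ and $-L$ with probability $1/2$ each.

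**LazyNUTS.** Fix a cap $2^m\ge2$. An interval of indices *turns* if a given measurable test holds of its two end states. Singletons never turn. Start from $J=\{0\}$, and repeat the following while $|J|<2^m$ and $J$ does not turn.

1. Choose, by a fair coin, one of the two adjacent intervals $J'$ of length $|J|$.
2. If $J'$ or one of its dyadic sub-intervals turns, stop. Otherwise replace $J$ by $J\cup J'$.

Finally select $k\in J$ with probability proportional to $r_k$. For this sampler we set $L=1$ by convention.

Write $P=\int P_{\theta,L}\,d\rho$ for the kernel and $\sigma_k(z)$ for the probability of selecting $k$. Let $\bar\alpha(q)$ be the overall probability of selecting a non-zero index from $q$. For both samplers,
$$\sigma_L\ \ge\ \frac{c_0\,r_L}{1+\sum_{j\in I}r_j}.\tag{1}$$
For lazy HMC take $I=\{L\}$ and $c_0=1/2$. For lazyNUTS take $I=\{1,\dots,2^m-1\}$ and $c_0=2^{-m}$, by considering the event that all coins point right.

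**Proposition 1.** *Each $P_{\theta,L}$ is reversible with respect to $\nu$.*

The proof is in App. A. Hence $P$ is a self-adjoint contraction of the real space $L^2(\nu)$.

### 2.3 Towards Convergence in the Lazy Setting

Let $\xi=p-bG(q)$ be the momentum after the first kick. Given $q$, it has the positive $\gamma$-density
$$\eta(q,\xi)=\exp\big(-b\langle G(q),\xi\rangle-\tfrac12b^2\|G(q)\|_2^2\big).$$
Eliminating the later momenta gives $q_1=q\cos\theta+\xi\sin\theta$ and
$$q_{k+1}=2\cos\theta\;q_k-q_{k-1}-\kappa(\theta)\,G(q_k).\tag{2}$$
Here $\kappa=2b\sin\theta$ is $\theta\sin\theta$ or $2(1-\cos\theta)$. It is entire and vanishes at $0$.

As a function of $(q,\xi)$, the position $q_k$ does not involve $G(q)$. This is why we can study trajectories that start on a discontinuity.

**Structure of the rest of the paper.** Sec. 3 constructs non-degenerate solutions of (2). Sec. 4 proves the two main theorems. Sec. 5 works through an example, and Sec. 6 tests the hypotheses.

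## 3 Smoothness of Trajectories with Infinite Dimensional Seed Spaces

### 3.1 Likelihoods That Are Tame

Pieces built with logarithms or roots are not entire, but they can be continued around their singularities. The next definition records this. It is in the spirit of Khovanskii's treatment of elementary functions [14].

**Definition 2.** A *tower* over $\mathbb C^d$ is a complex manifold obtained from $\mathbb C^d$ by finitely many steps of the following kind: delete the zeros of a holomorphic function that is not identically zero, then pass to a connected covering of what remains.

An analytic germ at $x\in\mathbb R^d$ is *tame* if it is the germ, at some point above $x$, of a holomorphic map on a tower. A PACAP likelihood is *tame* if all germs of all the $l_i$ are tame.

Deleting a proper analytic subset preserves connectedness. So a tower is connected, and its projection to $\mathbb C^d$ is a local biholomorphism. If $l_i$ has a tame germ at a point where it is positive, so does $-\nabla l_i/l_i$. Adding dummy variables preserves tameness.

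**Programs.** By a *program* we mean a deterministic sequential computation on a seed, in which the reals form an abstract type. A step involving reals reads a site, introduces a literal, applies a primitive, or tests a sign. Laziness, higher-order functions and recursion are unrestricted. Applying a primitive outside its domain counts as divergence.

A primitive is *standard* if it is one of the following:

- an entire function of finitely many variables that is real on real arguments;
- an analytic function on an open interval that continues along every path in $\mathbb C\setminus E$, for a finite set $E$ disjoint from the interval.

Together with sign tests, these give arithmetic, powers, $\exp$, $\log$, the trigonometric functions and their inverses, the normal distribution function $\Phi$, and absolute value.

**Theorem 1.** *The likelihood computed by an almost surely terminating program over standard primitives is PACAP and tame.*

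The PACAP part covers the unbounded searches that [1, Thm. 1] excludes. Its proof is symbolic execution, as in [17]; see also [13].

*Proof.* The operations in a run are determined by the outcomes of its sign tests. So the terminating seeds fall into countably many disjoint classes, each executing one straight-line program on a finite set $T$ of sites.

Fix a class. Let $V\subseteq\mathbb R^T$ be the open set where its primitives are applied within their domains and its strict tests hold. All intermediate values are analytic on $V$. An outcome $g=0$ is the pair of constraints $\pm g\le0$. So the class is an analytic cylinder, with an analytic result.

Now fix $x\in V$. We build a tower with a base point above $x$, one instruction at a time. Entire primitives need no change of tower. Suppose a primitive $h$ of the second kind is applied to a value $g$, which is holomorphic on the current tower. Delete the zeros of $\prod_{e\in E}(g-e)$, a function that is non-zero at the base point, and pass to the universal cover. Then $g$ lifts to the universal cover of $\mathbb C\setminus E$, where $h$ is single-valued. So $h\circ g$ extends holomorphically. ∎

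### 3.2 Good Trajectories

A *chart* is a box inside a piece $U_i$, with support containing $T_i$, on which $l$ is positive or identically zero. On a chart, $l$ and $G$ are analytic functions of the sites in the support, and $G$ vanishes at all other sites.

Let $\mathcal R$ be the union of the charts, and fix countably many charts that cover it. Let $\mathcal R_+=\mathcal R\cap\{l>0\}$, and let $S$ be the topological support of $\nu$.

**Lemma 1.** *The set $\mathcal R$ is open and dense, and $\gamma(\mathcal R)=1$. The set $\mathcal R_+$ is open and is a dense subset of $S$.*

*Proof.* On a connected component of $V_i$, each of $l_i,g_1,\dots,g_n$ either vanishes identically or has a null zero set. Every point of $U_i$ outside these null sets lies in a chart. So $\gamma(\mathcal R)=1$ and $\nu(\mathcal R_+)=1$. The rest follows because $\gamma$ has full support. ∎

**Definition 3.** A solution $(x_0,\dots,x_k)$ of (2) is a *good trajectory* if $\sin k\theta\ne0$, the points $x_1,\dots,x_{k-1}$ lie in charts, and
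$$\det(\partial x_{k,T}/\partial x_{1,T})\neq0.$$
Here $x_0$ is held fixed, and $T$ is a finite set containing the supports of those charts.

Adding a site to $T$ multiplies the determinant by $\sin k\theta/\sin\theta$, so the choice of $T$ is immaterial. Goodness is an open condition on $(\theta,x_0,x_1)$. Every trajectory of length one is good.

**Lemma 2.** *Let $G_1,\dots,G_{k-1}$ be vector fields on open sets $O_j\subseteq\mathbb R^d$, all of whose germs are tame. Fix $x_0\in\mathbb R^d$, put $x_1=y$, and define*
$$x_{j+1}=2\cos\theta\;x_j-x_{j-1}-\kappa(\theta)G_j(x_j)$$
*on the open set $\Omega$ of pairs $(y,\theta)$ for which $x_j\in O_j$ for $0<j<k$. For all but countably many $\theta$, the zeros of $y\mapsto\det\partial_yx_k$ are nowhere dense.*

The proof, by continuation to $\theta=0$, is in App. B.

**Proposition 2.** *Let $l$ be tame and let $x_0\in\mathbb X$ be arbitrary. Let $\mathcal O_n$ be the set of $x_1$ such that, for $1\le k\le n$, we have $x_k\in\mathcal R$ and $(x_0,\dots,x_k)$ is good. For all but countably many $\theta$, every $\mathcal O_n$ is open and dense.*

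*Proof.* Exclude the rational multiples of $\pi$, and the exceptional values of Lem. 2 for each finite sequence of our charts. We have $\mathcal O_1=\mathcal R$.

Near a point of $\mathcal O_n$, the positions $x_1,\dots,x_n$ stay in fixed charts. By Lem. 2, the trajectory of length $n+1$ is good on a dense open subset of this neighbourhood. On that subset $x_1\mapsto x_{n+1}$ is a local homeomorphism, being a local diffeomorphism on $T$ and an affine bijection at every other site. So the preimage of $\mathcal R$ is open and dense there. The result follows by induction. ∎

## 4 Convergence of Lazy HMC and Lazy NUTS

**The key insight.** One step never forgets all of the infinitely many unvisited sites. It does reduce their correlation with the past by the factor $|\cos L\theta|$, independently of dimension. This can replace the small sets of finite dimensional Markov chain theory.

### 4.1 The Proposal Near a Good Trajectory

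For $|t|<1$, let $M_t(u,\cdot)$ be the law of $tu+\sqrt{1-t^2}\,\xi$, with $\xi$ standard Gaussian.

**Lemma 3.** *Let $(x_0,\dots,x_k)$ be good, let $T$ be as in Def. 3, and put $t=\cos k\theta$. There are boxes $N\ni x_0$ and $N'\ni x_k$ with bases $O,O'\subset\mathbb R^T$, an arbitrarily small open neighbourhood $W$ of the trajectory's value of $(q_T,\xi_T)$, and a constant $C$, with the following properties. Write*
$$W_q=\{\xi:(q_T,\xi_T)\in W\},\qquad \Lambda(q,\cdot)=\mathrm{Unif}(O')\otimes M_t(q_{T^c},\cdot),$$
*and let $U\sim\mathrm{Unif}(O)\otimes\gamma_{T^c}$ and $U'\sim\Lambda(U,\cdot)$.*

1. *For $q\in N$, every $\xi\in W_q$ gives a good trajectory. The image of $\gamma|_{W_q}$ under $\xi\mapsto q_k$ lies between $C^{-1}\Lambda(q,\cdot)$ and $C\Lambda(q,\cdot)$.*
2. *Square integrable functions of $U$ and of $U'$ have correlation at most $|t|$ in absolute value.*
3. *If $A\subseteq N$ and $B\subseteq N'$ have positive $\gamma$-measure, then $\Pr(U\in A,\,U'\in B)>0$.*

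*The sets $O$ and $O'$ can also be taken arbitrarily small.*

*Proof.* By the inverse function theorem, $(q_T,\xi_T)\mapsto(q_T,q_{k,T})$ restricts to a diffeomorphism $W\to O\times O'$. Shrink these sets so that the intermediate positions stay in their charts, and so that the Jacobian and the Gaussian density of $\xi_T$ are bounded above and away from zero. For $a\notin T$, (2) gives $q_{k,a}=q_a\cos k\theta+\xi_a\sin k\theta$. Since $\xi_T$ and $\xi_{T^c}$ are independent under $\gamma$, this proves item 1.

The variables $U_T$ and $U'_T$ are independent of each other and of the remaining coordinates. After averaging over them, item 2 follows because products of Hermite polynomials of total degree $n$ are eigenfunctions of $M_t$ with eigenvalue $t^n$.

For item 3, consider the set of $q_{T^c}$ with $\Lambda(q,B)=0$. It is unchanged by altering finitely many coordinates, so it has measure $0$ or $1$ by Kolmogorov's law. The value $1$ is excluded because $\Pr(U'\in B)>0$. ∎

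### 4.2 Ergodicity

**Convergence conditions.** We assume one of the following.

- **(C1)** *(Single steps.)* $\rho(L=1)>0$. This always holds for lazyNUTS.
- **(C2)** *(Small steps.)* For some $L$, we have $\rho((0,\varepsilon)\times\{L\})>0$ for every $\varepsilon>0$.
- **(C3)** *(Randomized steps.)* The law of $\theta$ has no atoms, and $l$ is tame and positive almost everywhere.

Condition (C1) is the device used in [16]. Step size laws with mass near zero are studied in [9]. Randomizing the step size is the classical remedy for periodicity [19]. The experiments of [1] fix $L$ and draw the step size uniformly from an interval. By Thm. 1, (C3) covers this tuning for all five models considered there.

**Proposition 3.** *Let $\rho(\Theta)=1$ and $x\in\mathbb X$. Let $\mathrm{End}(x)$ be the set of points of $\mathcal R_+$ that end a good trajectory from $x$ with step size and length $(\theta,L)\in\Theta$. Then $\mathrm{End}(x)\neq\emptyset$. Under (C1) or (C2), it is dense in $S$.*

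*Proof.* Under (C1), $\mathrm{End}(x)=\mathcal R_+$.

Under (C2), fix the given $L$. The points $y$ with $x+\frac kL(y-x)\in\mathcal R$ for $0<k<L$ form a dense open set. Take such a $y$ in $\mathcal R_+$, and put $x_0=x$ and $x_1=x+(y-x)/L$. At $\theta=0$, recurrence (2) gives $x_k=x+k(x_1-x)$, so $x_L=y$ and the Jacobian is $L$ times the identity. By continuity, the trajectory is good for small $\theta>0$, and $x_L\to y$ as $\theta\to0$. The set $\Theta$ contains pairs $(\theta,L)$ with $\theta$ arbitrarily small.

Under (C3), $\mathcal R_+=\mathcal R$. Choose $(\theta,L)\in\Theta$ with $\theta$ outside the countable set of Prop. 2, and take $x_1\in\mathcal O_L$. ∎

For $\lambda=\pm1$, define
$$\mathcal E_\lambda(f)=\iint\big(f(q')-\lambda f(q)\big)^2P(q,dq')\,\nu(dq)=2\langle f,f-\lambda Pf\rangle.$$
Define $\mathcal E^{\theta,L}_\lambda$ in the same way from $P_{\theta,L}$, so that $\mathcal E_\lambda=\int\mathcal E_\lambda^{\theta,L}d\rho$.

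**Proposition 4.** *If $f\in L^2(\nu)$ and $Pf=\lambda f$ with $\lambda=\pm1$, then $f$ is constant $\nu$-almost everywhere.*

*Proof.* Let $\Theta=\{(\theta,L):\mathcal E^{\theta,L}_\lambda(f)=0\}$, which has full measure. Take $x\in S$ and $y\in\mathrm{End}(x)$, and apply Lem. 3 to a corresponding trajectory.

The density $\eta$ is positive, and (1) gives $\sigma_L>0$ whenever $l(q_L)>0$. So $f(U')=\lambda f(U)$ almost surely on the event $l(U)l(U')>0$. Both $N$ and $N'$ have positive $\nu$-measure. By Lem. 3(3), the laws of $\lambda f|_N$ and $f|_{N'}$ under $\nu$ cannot charge disjoint sets. Hence there is a number $\hat f(x)$ such that, $\nu$-almost everywhere,
$$f=\hat f(x)\ \text{ on }N,\qquad f=\lambda\hat f(x)\ \text{ on }N'.$$

Every neighbourhood of a point of $S$ has positive $\nu$-measure. So $\hat f$ is well defined and locally constant on $S$, and $\hat f(y)=\lambda\hat f(x)$ for $y\in\mathrm{End}(x)$. By second countability, $f=\hat f$ almost everywhere.

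Under (C3), $S=\mathbb X$ is connected. Under (C1) or (C2), $\mathrm{End}(x)$ is dense in $S$. Either way $\hat f$ is constant. ∎

We write $\|\mu-\mu'\|_{\mathrm{TV}}=\sup_A|\mu(A)-\mu'(A)|$.

**Theorem 2.** *Let $P$ be lazyNUTS, or lazy HMC under one of (C1)–(C3).*

- *(a) For every initial law $\mu\ll\nu$, we have $\|\mu P^n-\nu\|_{\mathrm{TV}}\to0$. This includes the prior conditioned on $l>0$.*
- *(b) For $\nu$-almost every seed $q$, every output $g$ satisfies $\|g_*P^n(q,\cdot)-g_*\nu\|_{\mathrm{TV}}\to0$.*
- *(c) For $f\in L^1(\nu)$ and $\nu$-almost every starting seed, the averages of $f$ along the chain converge almost surely to $\nu(f)$.*

*Proof.* By Prop. 4, $P$ has no eigenvalue $\pm1$ on the mean-zero subspace $L^2_0(\nu)$. The spectral theorem gives $P^nf\to\nu(f)$ in $L^2$, and by density the same holds in $L^1$. If $\mu=f\nu$, then $\mu P^n=(P^nf)\nu$ by reversibility. This proves (a). The stationary chain is ergodic, so (c) follows from Birkhoff's theorem. Part (b) is proved in App. C. ∎

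### 4.3 The Spectral Gap

In this subsection we assume that one of (C1)–(C3) holds, that the law of $\theta$ has no atoms, and that $L$ is bounded. For lazyNUTS we also assume that $l$ is tame. Let $k_*$ bound the absolute value of every index that can be selected.

We first show that slow mixing cannot take place inside a compact set.

**Proposition 5.** *Let $\mathcal K\subset\mathbb X$ be compact, with $l$ and $\|G\|_2$ bounded on $\mathcal K$. Let $\lambda=\pm1$. If $f_n\to0$ weakly in $L^2(\nu)$ and $\mathcal E_\lambda(f_n)\to0$, then $\int_{\mathcal K}f_n^2\,d\nu\to0$ along a subsequence.*

*Proof.* Pass to a subsequence along which $\mathcal E^{\theta,L}_\lambda(f_n)\to0$ for all $(\theta,L)$ in a set $\Theta$ of full measure.

*Step 1: a lower bound near any seed.* Fix $x\in\mathbb X$. By Prop. 3, choose a good trajectory from $x$ with $(\theta,L)\in\Theta$ and $x_L\in\mathcal R_+$. For lazyNUTS, choose it by Prop. 2 instead, with $x_1\in\mathcal R_+\cap\mathcal O_{2^m-1}$. In both cases $x_1,\dots,x_{\max I}$ lie in charts. Apply Lem. 3 with $T$ containing all their supports, and with $W$ small enough that the positions stay in these charts.

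After the first kick, the sites outside $T$ are only rotated. So for $j\in I$,
$$r_j=\frac{w_j}{l(q)\,\eta(q,\xi)},\qquad w_j=l(q_j)\exp\Big(-\tfrac12\sum_{a\in T}\big(q_{j,a}^2+p_{j,a}^2-q_a^2-\xi_a^2\big)\Big).$$
Each $w_j$ is a continuous function of $(q_T,\xi_T)$, and $w_L$ is positive. For small $W$, (1) therefore gives a constant $c>0$ with
$$\eta\,\sigma_L\ \ge\ \frac{c\,\eta}{1+l(q)\eta}\ \ge\ \frac{c\min(1,\eta)}{1+l(q)}.$$
Hence, for all $q\in N$ with $l(q)>0$,
$$P_{\theta,L}(q,B)\ \ge\ \frac{c}{1+l(q)}\int_{W_q}1_B(q_L)\,\min\big(1,\eta(q,\xi)\big)\,\gamma(d\xi).\tag{3}$$

*Step 2: seeds in $\mathcal R_+$.* Suppose $x\in\mathcal R_+$, and include in $T$ the support of a chart at $x$. For small $W$, both $l(q)$ and $\eta$ are bounded above and away from zero. By (3) and Lem. 3(1),
$$\mathbb E\big(f_n(U')-\lambda f_n(U)\big)^2\le C'\,\mathcal E^{\theta,L}_\lambda(f_n)\to0.$$
By Lem. 3(2), the left side is at least $(1-t^2)\operatorname{Var}f_n(U)$. The law of $U$ has a $\nu$-density that is bounded above and away from zero on $N$. So weak convergence gives $\mathbb Ef_n(U)\to0$, and therefore $\int_Nf_n^2\,d\nu\to0$.

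*Step 3: arbitrary seeds.* Let $x\in\mathcal K$. Step 2 applies to the endpoint $x_L$. So, after enlarging $T$ and shrinking the boxes in Step 1, we have $\int_{N'}f_n^2\,d\nu\to0$.

For $q\in N\cap\mathcal K$ we have $\gamma(W_q)\ge1/C$. Under $\gamma$, the variable $\langle G(q),\xi\rangle$ is centred with uniformly bounded variance. By Chebyshev's inequality, $\eta$ exceeds a fixed positive constant on a subset of $W_q$ of measure at least $1/(2C)$. So (3) gives $P_{\theta,L}(q,N')\ge\delta>0$ on $N\cap\mathcal K\cap\{l>0\}$. Since $\nu$ is stationary for $P_{\theta,L}$,
$$\delta\int_{N\cap\mathcal K}f_n^2\,d\nu\ \le\ \iint_{N\times N'}f_n(q)^2P_{\theta,L}(q,dq')\,\nu(dq)\ \le\ 2\mathcal E^{\theta,L}_\lambda(f_n)+2\int_{N'}f_n^2\,d\nu\ \to\ 0.$$
Finitely many of the boxes $N$ cover $\mathcal K$. ∎

**Theorem 3.** *Under the assumptions of this subsection, suppose that $l$ is locally bounded and that $H=\sup\|G\|_2$ is finite. Let $\beta$ be the norm of $P$ on $L^2_0(\nu)$. Then*
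$$\beta<1\quad\Longleftrightarrow\quad \operatorname*{ess\,inf}_{\nu}\bar\alpha>0.$$
*In that case $\|\mu P^n-\nu\|_{\mathrm{TV}}\le\frac12\beta^n\|d\mu/d\nu-1\|_{L^2(\nu)}$ for every $\mu\ll\nu$.*

The forward implication is the argument of Roberts and Tweedie [20]. The use of a Lyapunov function in $L^2$ follows [2, 23].

*Proof.* Put $\alpha=\operatorname{ess\,inf}\bar\alpha$. Suppose $\alpha=0$, and let $\varepsilon>0$. As $\nu$ has no atoms, there is a set $A\subseteq\{\bar\alpha<\varepsilon\}$ with $0<\nu(A)\le1/2$. Then
$$\tfrac12(1-\beta)\nu(A)\le\langle1_A,1_A-P1_A\rangle\le\varepsilon\,\nu(A).$$
So $\beta=1$.

Now suppose $\alpha>0$. Choose weights $\omega_a>0$ with sum $1$, and put $\|q\|_\omega=\sum_a\omega_a|q_a|$ and $\mathcal V=1+\|q\|_\omega$. Then $\mathcal V$ is finite almost everywhere. Its sublevel sets are closed and bounded in each coordinate, hence compact.

For $|k|\le k_*$, at each site, $z_k$ is within $2k_*H$ of $\tau^kz$. Thus
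$$\mathcal V(q_k)\le\mathcal V(q)-(1-|\cos k\theta|)\|q\|_\omega+\|p\|_\omega+2k_*H.$$
Since $\theta$ has no atoms, there is $\varepsilon>0$ such that $\max_{1\le k\le k_*}|\cos k\theta|\le1-\varepsilon$ with probability at least $1-\alpha/2$. So from almost every $q$, the selected index satisfies $\mathbb E(1-|\cos k\theta|)\ge\alpha\varepsilon/2$. With $\delta=\alpha\varepsilon/4$, we get $P\mathcal V\le(1-2\delta)\mathcal V+C$ for some $C$. Hence, almost everywhere,
$$P\mathcal V/\mathcal V\le1-\delta+C\,1_{\mathcal K},\qquad\mathcal K=\{\mathcal V\le C/\delta\}.$$
Integrate the inequality
$$2|f(q)f(q')|\le f(q)^2\frac{\mathcal V(q')}{\mathcal V(q)}+f(q')^2\frac{\mathcal V(q)}{\mathcal V(q')}$$
against the symmetric measure $\nu(dq)P(q,dq')$. This gives
$$|\langle f,Pf\rangle|\le(1-\delta)\|f\|^2+C\int_{\mathcal K}f^2\,d\nu.\tag{4}$$

Suppose $\beta=1$. Then there are $\lambda=\pm1$ and unit vectors $f_n\in L^2_0(\nu)$ with $\|Pf_n-\lambda f_n\|\to0$. Every weak limit point $f$ satisfies $Pf=\lambda f$, and so vanishes by Prop. 4. Thus $f_n\to0$ weakly, and $\mathcal E_\lambda(f_n)\to0$. Prop. 5 and (4) now give $1\le1-\delta$, a contradiction.

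The total variation bound follows from reversibility and the Cauchy–Schwarz inequality. ∎

## 5 Example: Clustering with an Unbounded Number of Components

We first give a way to check the criterion.

**Proposition 6.** *Let $l$ be tame, bounded, and almost everywhere at least some positive constant. Suppose that*
$$|G(q)_a|\le\frac{c_a}{1+|q_a|},\qquad\sum_ac_a<\infty.$$
*Let $\theta$ have no atoms and let $L$ be bounded. Then lazy HMC and lazyNUTS have $\beta<1$, and $\|\gamma P^n-\nu\|_{\mathrm{TV}}=O(\beta^n)$.*

*Proof.* Put $C=2k_*\sum_a c_a$. During the first $k_*$ steps, the momentum at site $a$ has modulus at most $|q_a|+|p_a|+C$. So a kick at $q_j$ changes the energy of that site by at most
$$\frac{c_a(|q_a|+|p_a|+C)}{1+|q_{j,a}|}.$$
We also have $|\cos j\theta|\,|q_a|\le|q_{j,a}|+|p_a|+C$, and $\cos j\theta\ne0$ almost surely. Hence
$$|\Delta_j|\le C_\theta\sum_ac_a(1+|p_a|)\qquad(1\le j\le k_*).$$
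This bound is almost surely finite and does not depend on $q$.

For almost every $q$, the points $q_j$ almost surely avoid any given null set, by (5) in App. A. So $|\log r_j|$ has a bound of the same kind. By (1), $\operatorname{ess\,inf}\bar\alpha>0$. Thm. 3 applies, and $d\gamma/d\nu=Z/l$ is essentially bounded. ∎

The clustering model of [1, §2.3] draws $K\sim1+\mathrm{Poisson}(9)$ by inversion from a site $a_0$. For $k\le K$ it sets $\mu_k=20(k-1+\Phi(q_{a_k}))/K$. Given data $y_1,\dots,y_s$, its likelihood is
$$l=\prod_{i=1}^s\frac1K\sum_{k=1}^Kf(y_i,\mu_k),$$
where $f(\cdot,\mu)$ is the density of $\mathcal N(\mu,1.5^2)$. This likelihood can jump wherever $K$ changes, and it reads unboundedly many sites. It is tame by Thm. 1.

Since $\mu_k\in[0,20]$, the values $f(y_i,\mu_k)$ are bounded above and away from zero, and their derivatives in $\mu_k$ are bounded. So $\log l$ is bounded, and $|\partial\log l/\partial\mu_k|\le C/K$. By the chain rule, for $k\le K$,
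$$|G(q)_{a_k}|\le C'K^{-2}e^{-q_{a_k}^2/2}\le\frac{C''k^{-2}}{1+|q_{a_k}|}.$$
All other components of $G$ vanish.

Prop. 6 now shows that lazyHMC1, lazyHMC2 and lazyNUTS, started from the prior, converge geometrically in total variation. This holds for every dataset, every trajectory length or cap, and every atomless law of the step size.

## 6 Counterexamples

**Hard constraints.** Positivity is needed in (C3), and (C1) and (C2) are the exact remedies in the following range.

**Proposition 7.** *Suppose that, under $\rho$, the length $L$ is bounded and $L\theta\le\pi/2$. Then lazy HMC satisfies the conclusions of Thm. 2 for every PACAP likelihood if and only if (C1) or (C2) holds. Otherwise it fails on a tame likelihood that reads a single site.*

*Proof.* Sufficiency is Thm. 2. If both conditions fail, then almost surely $L\ge2$ and $\theta_0\le\theta\le\pi/4$, for some $\theta_0>0$. Take
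$$l(q)=e^{-Hq_a}\,1[\,|q_a|\le1\,],\qquad H>6/\kappa(\theta_0).$$
Then $G_a=H$ where $|q_a|\le1$, and $G=0$ elsewhere. Write $x_k=q_{k,a}$, and suppose that $|x_0|\le1/4$ and $|x_L|\le1$.

Between consecutive indices $i<j$ at which the trajectory is in $[-1,1]$, recurrence (2) gives
$$x_k=\frac{x_i\sin((j-k)\theta)+x_j\sin((k-i)\theta)}{\sin((j-i)\theta)}.$$
Both coefficients lie in $[0,1]$, so $|x_k|\le2$ for $0\le k\le L$.

If $|x_k|\le1$ for some $0<k<L$, then (2) forces $\kappa(\theta)H\le6$. This is false because $\kappa$ is increasing. So we may take $i=0$ and $j=L$, which gives
$$|x_1|\le\tfrac14+\frac{\sin\theta}{\sin2\theta}\le\tfrac14+\tfrac1{\sqrt2}<1,$$
a contradiction. Hence every proposal from $\{|q_a|\le1/4\}$ is rejected, and this set has positive posterior mass. ∎

**The whole seed.** Thm. 2(b) cannot be extended from outputs to the full state.

**Proposition 8.** *If $\theta$ has no atoms, then $\|P^n(q,\cdot)-\nu\|_{\mathrm{TV}}=1$ for $\nu$-almost every $q$ and all $n$.*

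*Proof.* Enumerate the sites, and put $\chi(y)=\lim_{s\to\infty}s^{-1}\sum_{a\le s}q_ay_a$ where the limit exists. For almost every $q$, the strong law gives $\chi(q)=1$, and $\chi(y)=0$ for $\gamma$-almost every $y$. The functional $\chi$ is linear and ignores finitely supported vectors. So an iteration that selects index $k$ almost surely multiplies $\chi$ by $\cos k\theta\neq0$. ∎

**Note on the remaining cases.** The condition on atoms in (C3) cannot simply be deleted: if $l=1$ and $L\theta=\pi$, the kernel is $q\mapsto-q$. We have omitted lazyHMC3 because its implementation in [1] fixes the unvisited sites. A site outside every $T_i$ then never changes, so that chain is not ergodic in general.

**Conclusion.** For lazyHMC1, lazyHMC2 and lazyNUTS, we have strengthened the stationarity theorem of [1] to convergence, with an exact criterion for a spectral gap when the likelihood and log-gradient are bounded. Two questions remain. Our gap comes from compactness, so we have no numerical bound on it. We also do not know whether tameness can be removed from (C3).

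## References

[1] M.-N. Crăciun, C.-H. L. Ong, T. Schrijvers, S. Staton. LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. *PACMPL* 10 (ICFP), Art. 298, 2026. arXiv:2608.08588.

[2] D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.

[3] A. Beskos, F. Pinski, J. M. Sanz-Serna, A. M. Stuart. Hybrid Monte Carlo on Hilbert spaces. *Stochastic Process. Appl.* 121, 2011.

[4] N. Bou-Rabee, A. Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. arXiv:1909.07962.

[5] S. Dash, Y. Kaddar, H. Paquet, S. Staton. Affine monads and lazy structures for Bayesian programming. *PACMPL* 7 (POPL), 2023.

[6] A. Durmus, S. Gruffaz, M. Kailas, E. Saksman, M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460.

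[7] A. Durmus, É. Moulines, E. Saksman. On the convergence of Hamiltonian Monte Carlo. arXiv:1705.00166.

[8] N. E. Glatt-Holtz, C. F. Mondaini. Mixing rates for Hamiltonian Monte Carlo algorithms in finite and infinite dimensions. arXiv:2003.07980.

[9] S. Grazzi, S. Livingstone, L. Riou-Durand. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

[10] S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix, P. Trautmann. A theoretical comparison of No-U-Turn Sampler variants. arXiv:2603.18640.

[11] M. Hairer, A. M. Stuart, S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. arXiv:1112.1392.

[12] M. D. Hoffman, A. Gelman. The No-U-Turn Sampler. *JMLR* 15, 2014.

[13] M. Huot, A. K. Lew, V. K. Mansinghka, S. Staton. ωPAP spaces. *LICS*, 2023. arXiv:2302.10636.

[14] A. Khovanskii. *Topological Galois Theory*. Springer, 2014.

[15] M. Kim, V. Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381.

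[16] S. Livingstone, M. Betancourt, S. Byrne, M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. arXiv:1601.08057.

[17] C. Mak, C.-H. L. Ong, H. Paquet, D. Wagner. Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. *ESOP*, 2021.

[18] C. Mak, F. Zaiser, L. Ong. Nonparametric Hamiltonian Monte Carlo. *ICML*, 2021. arXiv:2106.10238.

[19] R. M. Neal. MCMC using Hamiltonian dynamics. arXiv:1206.1901.

[20] G. O. Roberts, R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83, 1996.

[21] G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68, 1962.

[22] E. M. Stein. On the maximal ergodic theorem. *Proc. Natl. Acad. Sci. USA* 47, 1961.

[23] A. Taghvaei, P. G. Mehta. On the Lyapunov Foster criterion and Poincaré inequality for reversible Markov chains. *IEEE Trans. Automat. Control* 67, 2022.

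## A Proof of Prop. 1

The rotation $\tau$ preserves $\gamma^{\otimes2}$. For fixed $q$, a kick translates finitely many Gaussian coordinates of $p$. Composing the corresponding changes of variables gives, for measurable $h\ge0$ and $k\in\mathbb Z$,
$$\int h(z_k)\,e^{-\Delta_k(z)}\,\gamma^{\otimes2}(dz)=\int h\,d\gamma^{\otimes2}.\tag{5}$$
We have $\sigma_k(z)=0$ if $l(q_k)=0$. We claim that otherwise
$$\sigma_k(z)=r_k(z)\,\sigma_{-k}(z_k).\tag{6}$$
For lazy HMC this follows from the identity $r_j(z)=r_k(z)r_{j-k}(z_k)$ with $j=0$.

For lazyNUTS we use the symmetry of doubling [12, 6]. Fix an orbit and an interval $J$ of length $2^i\le2^m$. From any start in $J$, the procedure reaches $J$ with probability $2^{-i}$ if no proper dyadic sub-interval turns, and with probability $0$ otherwise. The chance that it then stops depends only on $J$, also at the cap. So the probability $\pi(J)$ of ending with $J$ is the same for all starts in $J$. Both sides of (6) therefore equal
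$$\sum_{J\ni0,k}\pi(J)\,\frac{r_k(z)}{\sum_{j\in J}r_j(z)}.$$

By (5) and (6), for $h\ge0$,
$$\int l(q)\,\sigma_k(z)\,h(q,q_k)\,d\gamma^{\otimes2}=\int l(q)\,\sigma_{-k}(z)\,h(q_{-k},q)\,d\gamma^{\otimes2}.$$
Summing over $k$ proves reversibility. ∎

## B Proof of Lem. 2

Fix $\zeta\in\Omega$. By induction on $j\le k$, we construct a connected complex manifold $X$, a local biholomorphism $(y,\theta):X\to\mathbb C^{d+1}$, and a base point above $\zeta$, such that:

1. the germs of $x_1,\dots,x_j$ at the base point extend holomorphically to $X$;
2. the set $Y=\{\theta=0\}\subset X$ is non-empty, and $x_i=x_0+i(y-x_0)$ on $Y$ for $i\le j$.

For $j=1$ take $X=\mathbb C^{d+1}$.

For the inductive step, let $R_n\to\dots\to R_0=\mathbb C^d$ be a tower carrying the germ of $G_j$ at $x_j(\zeta)$. Mark on each level the image of the point that represents this germ. We lift $x_j:X\to R_0$ one level at a time.

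Suppose $u:X\to R_i$ is a lift sending the base point to the marked point, and that $R_{i+1}$ covers $R_i\setminus\{h=0\}$. Then $h\circ u$ is non-zero at the base point. Hence
$$X^\circ=X\setminus\{h\circ u=0\}$$
is connected and contains the base point.

In local coordinates, $u|_Y$ is the map $y\mapsto x_0+j(y-x_0)$. So $u(Y)$ is a non-empty open subset of $R_i$. The zero set of $h$ is nowhere dense, so $Y\cap X^\circ\neq\emptyset$.

Pull back the covering $R_{i+1}$ to $X^\circ$ along $u$. Replace $X$ by the component containing the pair formed by the base point and the marked point of $R_{i+1}$. This component is a covering of the connected manifold $X^\circ$, so it maps *onto* $X^\circ$. Therefore the new $Y$ is non-empty, properties 1 and 2 persist, and $x_j$ lifts to $R_{i+1}$.

At the top level, $G_j(x_j)$ extends holomorphically to $X$, and hence so does $x_{j+1}$. On $Y$ we have $\kappa=0$ and $\cos\theta=1$, so
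$$x_{j+1}=2x_j-x_{j-1}=x_0+(j+1)(y-x_0).$$
This completes the induction.

Now $D=\det\partial_yx_k$ is holomorphic on the connected manifold $X$ and equals $k^d$ on $Y$. So its germ at the base point is non-zero, and $D$ does not vanish identically on any real neighbourhood of $\zeta$.

Write $\Omega$ as a countable union of products $B\times J$ of an open ball and an open interval. In each, choose $y\in B$ with $D(y,\cdot)\not\equiv0$ on $J$. This analytic function of $\theta$ has countably many zeros. For every other $\theta\in J$, the function $D(\cdot,\theta)$ is analytic and not identically zero on $B$, so its zeros are nowhere dense there. ∎

## C Proof of Thm. 2(b)

We use the theorem of Stein and Rota [22, 21]: if $P$ is a self-adjoint Markov operator on a probability space and $f$ is bounded and measurable, then $P^{2n}f$ converges almost everywhere. Apply it to $f$ and $Pf$, and identify the limit by the $L^2$ convergence already proved. This gives
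$$P^nf(q)\to\nu(f)\quad\text{for $\nu$-almost every }q.\tag{7}$$
The same holds in norm for bounded measurable $F$ with values in a separable Banach space. Indeed, it holds for simple $F'$, and
$$\|P^n(F-F')\|\le P^n\|F-F'\|\to\nu(\|F-F'\|),$$
which can be made arbitrarily small.

**Diffuse measures.** Call a subset of $\mathbb X$ or $\mathbb X^2$ *negligible* if it is covered by countably many Gaussian-null Borel sets, each depending on finitely many coordinates. Call a finite measure *diffuse* if it vanishes on negligible sets. Equivalently, all its finite dimensional marginals have densities.

Preimages of negligible sets under $\tau^{\pm1}$ are negligible. The same holds for $\phi^{\pm1}$. Indeed, at each point $\phi$ agrees with the identity or with the kick for one of the fields $G1_{U_i}$. Each of these countably many maps reads and changes finitely many coordinates, and preserves Lebesgue measure on them. So $\{z:q_k\in A\}$ is negligible whenever $A$ is. It follows that $\mu P$ is diffuse whenever $\mu$ is.

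**The chain becomes diffuse.** Let $P_{\mathrm g}\le P$ be the part of the kernel that selects index $L$ along a good trajectory. For fixed $(q,\theta,L)$, the good values of $\xi$ are covered by countably many of the sets $W_q$ in Lem. 3. Since each $\Lambda(q,\cdot)$ is diffuse, so is $P_{\mathrm g}(q,\cdot)$.

Moreover $\nu P_{\mathrm g}(\mathbb X)>0$. Otherwise the pairs $(\theta,L)$ contributing zero mass would form a set $\Theta$ of full measure. Prop. 3 at a point of $S$, together with Lem. 3 and (1), contradicts this.

Put $Q=P-P_{\mathrm g}$. Then
$$P^s-Q^s=\sum_{j=0}^{s-1}Q^jP_{\mathrm g}P^{s-1-j}$$
sends every seed to a diffuse measure. The decreasing limit $h=\lim_sQ^s1$ satisfies $h=Qh=Ph-P_{\mathrm g}h$. Integrating gives $\nu(P_{\mathrm g}h)=0$. So $h=Ph$ almost everywhere, and $h$ is almost everywhere constant by Prop. 4. Since $\nu P_{\mathrm g}\le\nu$ has positive mass, the constant is zero. Thus $\nu(Q^s1)\to0$.

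**Finite marginals.** Fix a finite $B\subset\mathcal A$ and $s\ge1$. Let $F(q)\in L^1(\mathbb R^B)$ be the density of the $B$-marginal of $(P^s-Q^s)(q,\cdot)$. A jointly measurable version of the densities exists, so $F$ is measurable, and $\|F\|\le1$.

The $B$-marginal of $P^{n+s}(q,\cdot)$ is $P^nF(q)$ plus a positive measure of mass $P^nQ^s1(q)$. The $B$-marginal of $\nu$ is $\nu(F)$ plus a positive measure of mass $\nu(Q^s1)$.

Let $d_n^B(q)$ be the total variation distance between the $B$-marginals of $P^n(q,\cdot)$ and $\nu$. Applying (7) to $F$ and to $Q^s1$ gives $\limsup_nd_n^B(q)\le\nu(Q^s1)$ almost everywhere. Let $s\to\infty$. Since there are countably many $B$, for almost every $q$ we have $d_n^B(q)\to0$ for all $B$ at once.

**Outputs.** Fix such a $q$, an output $g$, and $\varepsilon>0$. Choose a finite union $C$ of the sets $C_i$ with $\nu(C)>1-\varepsilon$. There is one finite $B$ such that $C$ and all the sets $C\cap g^{-1}(A)$ depend only on the sites in $B$. Therefore
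$$\|g_*P^n(q,\cdot)-g_*\nu\|_{\mathrm{TV}}\le2d_n^B(q)+\varepsilon.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎
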